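\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Bern}{\mathrm{Bern}}

\begin{document}
\title{Cover's Problem with Interactive Receivers: Sparse, Poisson and Binary Symmetric Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlated sources are sent over a broadcast channel whose two receivers cooperate over links of limited capacity. We ask how large the links must be for the receivers to do as well as one decoder that sees both outputs. With a one-way link this is Cover's relay problem. We allow any number of rounds and give a multilevel scheme in which the receivers decode optimally without telling each other where their rare events occurred. If a discrete memoryless channel produces a fixed pair of outputs except with probability at most $s$, then $O(s)$ bits per channel use suffice for every source pair, with a constant that depends only on the alphabet sizes. For two identical peak-limited Poisson channels, links of finite capacity therefore suffice. We prove that no finite capacity suffices in one round when one receiver wants the whole source. For two independent binary symmetric channels with the same crossover probability $p\to0$, the least total link capacity is $(2+o(1))p\log(1/p)$ whenever one source is a function of the other. For a common source this meets the cut-set bound to first order, while two-step and one-round conferences have leading constants $3$ and $4$.
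\end{abstract}

\section{Introduction}
Han and Costa \cite{HanCosta} gave a sufficient condition for sending correlated sources over a discrete memoryless broadcast channel (DM-BC). Draper, Frey and Kschischang \cite{Draper} and Dabora and Servetto \cite{Dabora} let the receivers of a BC hold a conference before decoding. Bahrami, Razeghi, Monemizadeh and Hodtani \cite{Bahrami} combined the two settings, with one round of estimate-and-forward over noisy links. Farsani and Yu \cite{Farsani} later found bounds for two-way conferencing, and a class of channels for which one round is optimal.

The most that cooperation can offer is the performance of one decoder that sees both outputs. Cover \cite{Cover} asked how large a \emph{one-way} link must be to reach it. For Gaussian channels no finite link is enough \cite{WuGauss}. For binary symmetric channels the helper must convey its entire output \cite{Barnes}. Liu \cite{Liu} extended this, up to merging equivalent symbols, to every pair of identical and conditionally independent discrete channels. El Gamal, Gohari and Nair \cite{EGN} showed that compress-and-forward needs the least rate on generic conditionally independent channels. When the informative events have small probability $s$, most of this rate is spent on their positions, at about $\log(1/s)$ bits each.

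In this paper we show that interaction removes the cost of the positions. For Poisson channels it turns an infinite requirement into a finite one. For binary symmetric channels with low noise it brings the requirement for a common source down to the cut-set bound, to first order. For these channels we also prove a converse that holds for any number of rounds. It shows that the same total is needed, to first order, even if only one receiver wants the source.

It is known that interaction can save a logarithmic factor in computing a function of sparse data, such as set disjointness \cite{Hastad} or the symbolwise AND \cite{MaIshwar}. There, the parties do not need the positions once the answer is known. In decoding, the likelihood of a codeword depends on the positions. We overcome this by the design of the code. The input is split into layers such that the posterior law of each layer, given the earlier ones, can be computed from a rough location of each event.

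Section II contains the definitions and Section III the results. Section IV develops the coding scheme, Sections V--VII prove the three theorems, and Section VIII concludes.

\section{Preliminaries and Definitions}
\textit{Notation:} Logarithms are binary except in Section VI-B, and $h$ is the binary entropy function. The source pair $(S,T)$ is memoryless, with finite alphabets and $H(S,T)>0$. We write $Y=(Y_1,Y_2)$ and $\cY=\cY_1\times\cY_2$.

\vspace{.1cm}
\textit{Definition 1:} A DM-BC with cooperating receivers consists of a channel $W(y_1,y_2|x)$ on finite alphabets and two discrete memoryless links. Link $j$ leads from receiver $j$ to the other receiver and has capacity $C_j$. The channel and the two links act independently. We put
\[
C=\max_{p(x)}I(X;Y_1,Y_2).
\]

\textit{Definition 2:} A $(k,n)$ code maps $(S^k,T^k)$ to an input $X^n$. At each of the $n$ times, receiver $j$ chooses its link input as a function of its past channel outputs and of what it has heard from the other receiver. At the end, receiver 1 estimates $S^k$ and receiver 2 estimates $T^k$. A rate $\kappa$ is achievable if there are $(\lceil\kappa n\rceil,n)$ codes whose error probability tends to zero.

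The conference is \emph{one-round} if neither receiver's link inputs depend on what it hears from the other. This is the model of \cite{Bahrami}. It is \emph{two-step} if this holds for at least one receiver. Unless we say otherwise, the conference is unrestricted.

\vspace{.1cm}
\textit{Definition 3:} The links give \emph{full cooperation} for $(S,T)$ if every $\kappa<C/H(S,T)$ is achievable.

\vspace{.1cm}
No rate above $C/H(S,T)$ is achievable with any links. Hence, if given links provide full cooperation for all source pairs, the admissible source region of \cite{Bahrami} is $H(S,T)<C$, up to its boundary.

\vspace{.1cm}
\textit{Definition 4:} In the Poisson BC the input is a waveform $\lambda(t)\in[\lambda_0,\lambda_1]$, where $0\le\lambda_0<\lambda_1<\infty$. The receivers observe independent Poisson processes of intensity $\lambda(t)$. After $\tau$ seconds they hold a noiseless conference with finitely many rounds, in which receiver $j$ sends at most $\tau C_j$ bits. Rates and capacities are measured per second, and Definitions 2 and 3 apply with these changes.

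\section{Main Results}
The first result concerns channels whose outputs are usually idle. It needs no symmetry and no independence between the outputs.

\begin{theorem}
Suppose that there are $o=(o_1,o_2)\in\cY$ and $0<s\le1/2$ with $W(o|x)\ge1-s$ for all $x$. Then the links give full cooperation for every source pair if
\begin{equation}
\min\{C_1,C_2\}\ge s\,\big(42+6\log|\cX|+3\log|\cY|\big).
\label{eq:sparse}
\end{equation}
\end{theorem}
\textit{Proof:} See Section V.

\begin{theorem}
Consider the Poisson BC.
\begin{enumerate}
\item[(a)] If $C_1,C_2\ge108\lambda_1$, the links give full cooperation for every source pair.
\item[(b)] Let $T$ be a function of $S$, and let the message of receiver 2 depend on its own observation only. Then no finite $C_1,C_2$ give full cooperation.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Section VI.

\vspace{.1cm}
Part (b) rules out one-round conferences. If $S=T$, then by symmetry it also rules out two-step conferences.

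In the binary symmetric BC, $Y_j=X\oplus Z_j$, where $Z_1,Z_2$ are independent $\Bern(p)$ variables and $0<p<1/2$. The rare event is now a disagreement between the outputs, which neither receiver can see alone. Put
\[
q=2p(1-p),\qquad I_p=h(q)-h(p).
\]
The uniform input achieves $C=1+h(q)-2h(p)$, and it gives $I(X;Y_1|Y_2)=I(X;Y_2|Y_1)=I_p$. As $p\to0$ we have $I_p\sim p\log(1/p)$.

\begin{theorem}
Consider the binary symmetric BC.
\begin{enumerate}
\item[(a)] If $C_1,C_2\ge I_p+516p$, the links give full cooperation for every source pair.
\end{enumerate}
Conversely, suppose that the links give full cooperation for $(S,T)$.
\begin{enumerate}
\item[(b)] If $T$ is a function of $S$, then $C_2\ge I_p$ and $C_1+C_2\ge2I_p$.
\item[(c)] If $S=T$, then $C_1,C_2\ge I_p$ and $C_1+C_2\ge h(q)$.
\item[(d)] For every source pair, $C_1+C_2\ge\frac32I_p$.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Section VII.

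\vspace{.1cm}
The numerical constants are not optimized, so the bounds of Theorems 1 and 3(a) improve on known rates only when $s$ or $p$ is very small. Three special cases show how they compare with the one-way results. In using those results, recall that a noisy one-way relay link is equivalent to a noiseless link of the same capacity \cite{Kim}.

\begin{enumerate}
\item \textit{Erasure channels with many erasures.} Let each receiver independently see the binary input with probability $\sigma\le1/4$, and an erasure otherwise. Let $T$ be a function of $S$. A one-round conference needs $C_2\ge h(\sigma)+\sigma(1-\sigma)$ by \cite{Liu}. By Theorem 1, $116\sigma$ bits per link suffice, and the cut-set bound requires $C_2\ge\sigma(1-\sigma)$. Interaction thus lowers the least total from order $\sigma\log(1/\sigma)$ to order exactly $\sigma$.

\item \textit{Cover's binary symmetric relay channel.} Let $T$ be constant. The one-way threshold is $C_2=h(q)$ \cite{Barnes}, and
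\[
h(q)-2I_p=H(X|Y_1,Y_2)=\Theta(p).
\]
Time sharing between this point and (a) shows that the inequalities in (b) describe the full-cooperation region to within $O(p)$ in each coordinate. To first order, interaction can move half of the load to the reverse link, and it cannot reduce the total.

\item \textit{A common source over the binary symmetric BC.} Let $S=T$. By \cite{Barnes}, a receiver that speaks without listening needs a link of capacity $h(q)$. The least total is therefore $2h(q)$ for one-round conferences and $h(q)+I_p$ for two-step conferences, where the second step is decode-and-forward. By (a) and (c), it is $2I_p+\Theta(p)$ for unrestricted conferences. In units of $p\log(1/p)$, these totals tend to $4$, $3$ and $2$.
\end{enumerate}

\section{A Multilevel Conference}
Consider a block of $L$ channel uses. Let $U=(U_1,\dots,U_m)$ be finite random variables, called \emph{layers}. Let $X^L$ be a function of $U$ whose entries are i.i.d.\ copies of some $X$.

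A \emph{layered conversation} has stages $t=1,\dots,m$. In stage $t$ the receivers exchange a bounded number of bits. Each bit is a function of the sender's output block, of $U^{t-1}$, and of the earlier bits. By padding, we may assume that the order of speaking is fixed. Let $\Pi_t$ be the transcript up to the end of stage $t$, and let $\Pi=\Pi_m$. The conversation is \emph{sufficient} if, for every $t$, the conditional law of $U_t$ given $(U^{t-1},Y^L)$ is a function of $(U^{t-1},Y_1^L,\Pi_t)$.

The next lemma combines multistage decoding \cite{Imai} with binning. We use the standard Slepian--Wolf theorem and packing lemma \cite{ElGamalKim}.

\begin{lemma}
Suppose that a sufficient layered conversation satisfies
\begin{align}
C_1&>I(X;Y_1|Y_2)+\tfrac1LH(\Pi|U,Y_2^L),\label{eq:l1}\\
C_2&>I(X;Y_2|Y_1)+\tfrac1LH(\Pi|U,Y_1^L).\label{eq:l2}
\end{align}
Then every $\kappa<I(X;Y)/H(S,T)$ is achievable.
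\end{lemma}

We prove the lemma in Subsections A--C, first for a noiseless conference held after the transmission.

\subsection{Encoding scheme}
Use $N$ blocks and fix $\epsilon>0$. Let
\[
R_t=\max\{0,\,I(U_t;Y^L|U^{t-1})-\epsilon\},
\]
so that $\sum_tR_t\ge L\,I(X;Y)-m\epsilon$. Compress $(S^k,T^k)$ jointly into indices $(w_1,\dots,w_m)$, where $w_t$ has $NR_t$ bits. Draw a superposition codebook: for each $(w_1,\dots,w_t)$, the $N$ symbols of the layer-$t$ codeword are drawn independently from $p(u_t|u^{t-1})$, given the codewords of the earlier layers. The transmitter sends the corresponding inputs.

\subsection{Decoding scheme}
At the start of stage $t$, both receivers know $w_1,\dots,w_{t-1}$. They proceed as follows.
\begin{enumerate}
\item They run stage $t$ of the conversation on all $N$ blocks in parallel. The $N$ copies of each bit are sent by Slepian--Wolf binning. The rate is $\epsilon$ plus the entropy of the bit given the listener's output block, $U^{t-1}$ and the earlier bits.
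\item Receiver 1 finds $w_t$ by joint typicality with its $N$ copies of $(U^{t-1},Y_1^L,\Pi_t)$.
\item Receiver 1 sends a random bin index of $w_t$ at rate $I(U_t;Y_1^L|Y_2^L,U^{t-1},\Pi_t)$. Receiver 2 finds $w_t$ in that bin by joint typicality with its copies of $(U^{t-1},Y_2^L,\Pi_t)$.
\end{enumerate}

\subsection{Error events}
By considering the first error, we may analyze each step with the true layers and the true transcript. Averaged over the codebook, these are i.i.d.\ across the $N$ blocks, jointly with the outputs. Step 1 therefore succeeds with probability tending to one.

Given the earlier layers, a wrong layer-$t$ codeword is independent of the outputs and of the transcript. Since $\Pi_t$ is a function of $(U^{t-1},Y^L)$, sufficiency gives
\begin{equation}
I(U_t;Y_2^L|Y_1^L,U^{t-1},\Pi_t)=0.
\label{eq:suff}
\end{equation}
Hence $I(U_t;Y_1^L,\Pi_t|U^{t-1})=I(U_t;Y^L|U^{t-1})$. If $R_t=0$, there is nothing to decode. Otherwise step 2 succeeds by the packing lemma. Step 3 also succeeds, because $R_t$ minus the bin rate equals $I(U_t;Y_2^L,\Pi_t|U^{t-1})-\epsilon$.

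Apply the chain rule to the bits and layers in the order in which they are revealed. Up to $O(\epsilon)$, receiver 1 sends
\[
I(U,\Pi;Y_1^L|Y_2^L)\le L\,I(X;Y_1|Y_2)+H(\Pi|U,Y_2^L)
\]
bits per block. By \eqref{eq:suff}, receiver 2 sends $I(U,\Pi;Y_2^L|Y_1^L)$ bits per block, which has the analogous bound. For small $\epsilon$ these rates fit within \eqref{eq:l1} and \eqref{eq:l2}.

For noisy causal links, note that the number $r$ of rounds does not depend on $N$. Send $B$ codewords in consecutive periods of $NL$ channel uses. Carry round $i$ for codeword $b$ in period $b+i$, protected by a channel code. The load on each link in each period is below its capacity. The source rate is multiplied by $B/(B+r)$. Letting $N\to\infty$ and then $B\to\infty$ proves Lemma 1.\hfill$\square$

\subsection{Choice of the layers}
Let $L=2^\ell$, and number the positions $0,\dots,L-1$. Identify $x\in\F_2^L$ with a polynomial, and define the linear functionals $u_t$ by
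\[
\sum_{i=0}^{L-1}x_iz^i=\sum_{t=1}^{L}u_t(x)(1+z)^{t-1}.
\]
Let $\cD_t=\{x:u_1(x)=\dots=u_t(x)=0\}$, with $\cD_0=\F_2^L$. These are repeated-root cyclic codes \cite{Massey}. Up to ordering, $(u_t)$ is the polar transform \cite{Arikan}.

A \emph{class of depth $d$} is a residue class of positions modulo $2^d$, for $0\le d\le\ell$. The classes form a complete binary tree. The following facts are standard algebra, and we include the short proof.

\begin{lemma}
(i) The values $u_1(x),\dots,u_{2^d}(x)$ determine, and are determined by, the parities of $x$ on the classes of depth $d$.

(ii) Let $\cI_1,\dots,\cI_k$ be disjoint classes, and let $i_a,i'_a\in\cI_a$. There is a permutation $g$ of the positions that preserves each $\cI_a$, maps each $i_a$ to $i'_a$, fixes all positions outside these classes, and satisfies $g\cD_t=\cD_t$ for every $t$.
\end{lemma}
\begin{proof}
Both lists in (i) specify $x$ modulo $(1+z)^{2^d}=1+z^{2^d}$.

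For (ii), let $\Gamma$ be the automorphism group of the tree of classes. Its order is $2^{L-1}$. A $2$-group acting linearly on a nonzero finite vector space over $\F_2$ fixes a nonzero vector. By induction on the dimension, $\Gamma$ preserves a subspace of $\F_2^L$ of each dimension. Since $\Gamma$ contains the cyclic shift, each such subspace is an ideal of $\F_2[z]/(1+z)^L$. The only ideals are the $\cD_t$, so $\Gamma$ preserves all of them. Now let $g$ add $i'_a-i_a$ modulo $L$ on each $\cI_a$ and fix the other positions. This $g$ maps classes to classes, so it lies in $\Gamma$.
\end{proof}

\section{Proof of Theorem 1}
\subsection{Encoding scheme}
Let $P$ achieve $C$, and let $P_0(x)\propto P(x)W(o|x)$. Order $\cX$ arbitrarily and $\{0,1\}^m$ lexicographically. Choose nondecreasing maps $\phi:\{0,1\}^m\to\cX$ with $2^{-m}|\phi^{-1}(x)|\to P_0(x)$ as $m\to\infty$. Give the label $B\in\{0,1\}^m$ the law
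\[
p(b)\propto1/W(o|\phi(b)),
\]
and put $X=\phi(B)$. The law of $X$ tends to $P$, so $I(X;Y)\to C$. Moreover, $p(b)\le2\cdot2^{-m}$, and $B$ is uniform given $Y=o$.

Call a prefix of a label \emph{final} if $\phi$ is constant on its extensions. Given a final prefix and $Y$, the remaining bits are uniform. Let $\nu$ be the length of the shortest final prefix of $B$. Fewer than $|\cX|$ prefixes of each length are not final. Hence
\begin{equation}
\E\nu\le\sum_{r\ge0}\min\{1,2|\cX|2^{-r}\}\le\log|\cX|+4.
\label{eq:nu}
\end{equation}

Choose $L=2^\ell$ with $1/(2s)<L\le1/s$, and take $L$ independent labels. Their $r$th bits form the \emph{plane} $B^{(r)}\in\F_2^L$. The layers are the bits $u_t(B^{(r)})$, ordered first by $r$ and then by $t$.

\subsection{The conversation}
Let $\cA$ be the set of \emph{active} positions, those at which $Y\ne o$. The \emph{holder} of an active position is receiver 1 if $Y_1\ne o_1$ there, and receiver 2 otherwise.

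\textit{Separating the active positions:} The receivers use tree splitting \cite{Capetanakis}, starting with the class of depth zero. For the current class, each receiver $j$ says whether it has zero, one, or more outputs different from $o_j$ there. The class is closed if the total is at most one, or if the class is a single position. Otherwise its two children are examined.

Each closed class contains at most one active position. For each class that contains one, the receivers announce their symbols at that position. A receiver $j$ that reported zero simply announces $o_j$. From now on, an active position is referred to by its closed class.

\textit{Decoding a plane:} An active position is \emph{live} in plane $r$ if the first $r-1$ bits of its label are not a final prefix. Let $\cA_r$ be the set of live positions. After each plane is decoded, the holder of each position that was live in it announces the bit at that position. Both receivers thus know which classes have live positions, and the prefixes there.

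Given $Y^L$ and the earlier planes, the bits of $B^{(r)}$ are independent. They are uniform outside $\cA_r$. At $i\in\cA_r$ the bit has a law $\omega_i$ that both receivers know, since it depends only on the announced symbols and prefix.

Consider layer $t$ of plane $r$. The earlier layers of this plane determine the word
\[
a=\sum_{t'<t}u_{t'}(B^{(r)})(1+z)^{t'-1},
\]
and they say exactly that $B^{(r)}\in a+\cD_{t-1}$. Let $V$ be uniform on $\cD_{t-1}$. The posterior probability that the layer equals $u$ is proportional to
\begin{equation}
\E\Big[\mathbf 1\{u_t(V)=u\}\prod_{i\in\cA_r}\omega_i(a_i\oplus V_i)\Big].
\label{eq:post}
\end{equation}

The joint law of $\big(u_t(V),(V_i)_{i\in\cA_r}\big)$ does not depend on where the live positions lie within their classes. Indeed, the permutation $g$ of Lemma 2 preserves the law of $V$. It also preserves $u_t(V)$, which is the indicator of $V\notin\cD_t$. Both receivers therefore know this joint law.

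Call $t$ \emph{pivotal} if $u_t(V)$ is a linear function of $(V_i)_{i\in\cA_r}$. If $t$ is not pivotal, then $u_t(V)$ is uniform and independent of these bits. The posterior \eqref{eq:post} is then uniform, and nothing is sent. If $t$ is pivotal, the holder of each live position $i$ announces $a_i$, after which both receivers can evaluate \eqref{eq:post}. The conversation is therefore sufficient.

At a pivotal $t$, every word of $\cD_{t-1}$ that vanishes on $\cA_r$ lies in $\cD_t$. The restriction of $\cD_t$ to $\cA_r$ then has smaller dimension than that of $\cD_{t-1}$. Hence plane $r$ has at most $|\cA_r|$ pivotal layers.

\subsection{Cost of the conversation}
Let $A=|\cA|$. Let $d^*$ be the least depth at which the active positions lie in distinct classes. Positions are active independently, each with probability at most $s\le1/L$. At most $L^22^{-d-1}$ pairs of positions are congruent modulo $2^d$. Given that a particular pair is active, the mean of $A$ is at most $3$. A union bound over pairs gives
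\[
\Pr\{d^*>d\}\le2^{-d-1},\quad \E[A\mathbf 1\{d^*>d\}]\le3\cdot2^{-d-1}.
\]
Thus $\E A\le1$, $\E d^*\le1$ and $\E[Ad^*]\le3$.

Given $U$ and either output block, the transcript is determined by the following self-delimiting description.
\begin{enumerate}
\item The numbers $A$ and $d^*$ in unary. The mean length is at most $4$.
\item The residue modulo $2^{d^*}$ and the output pair of each active position. The mean length is at most $4+\log|\cY|$.
\item The bits sent while the planes are decoded.
\end{enumerate}
Items 1 and 2 determine the splitting down to depth $d^*$. A class of depth at least $d^*$ is split only if both receivers see its one active position. That position can be read from either output block.

The length of item 3 is at most
\[
\sum_r|\cA_r|(|\cA_r|+1)\le(A+1)\sum_{i\in\cA}\nu_i,
\]
where $\nu_i$ is the value of $\nu$ at position $i$. Given its label, a position is active with probability at most $s$. By independence across positions and \eqref{eq:nu}, the mean length is at most $3Ls\,\E\nu\le3\log|\cX|+12$. Hence, for $j=1,2$ and every $m$,
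\[
\tfrac1LH(\Pi|U,Y_j^L)<2s\,(20+3\log|\cX|+\log|\cY|).
\]

Finally, let $Q'$ give mass $1-s$ to $o$ and spread the rest uniformly. For any input law, $I(X;Y_1|Y_2)$ and $I(X;Y_2|Y_1)$ are at most
\[
C\le\max_xD(W(\cdot|x)\|Q')\le2s+s\log|\cY|.
\]
So \eqref{eq:sparse} implies \eqref{eq:l1} and \eqref{eq:l2} for every $m$. Since $I(X;Y)\to C$, Lemma 1 proves the theorem.\hfill$\square$

\section{Proof of Theorem 2}
Put $d(a\|b)=a\ln(a/b)-a+b$. Let $\bar\lambda\in(\lambda_0,\lambda_1)$ satisfy $d(\lambda_0\|\bar\lambda)=d(\lambda_1\|\bar\lambda)$, and call this value $C_0$. The sum of the two outputs is a sufficient statistic, and it is a Poisson process of intensity $2\lambda(t)$. By the capacity theorem for the peak-limited Poisson channel (see \cite{Wyner}), $C=2C_0$ nats per second. The same theorem shows that $C$ is approached by on--off inputs on slots of length $\Delta\to0$, when the decoder records only which slots are occupied.

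\subsection{Achievability}
Use such slots, and let each receiver record which of them are occupied. This gives a DM-BC with $|\cX|=2$ and $|\cY|=4$, whose capacity is $(C+o(1))\Delta$. It satisfies the hypothesis of Theorem 1 with $s=2\lambda_1\Delta$. The scheme of Section V uses fewer than $54s=108\lambda_1\Delta$ bits per slot on each link. Letting $\Delta\to0$ proves (a).

\subsection{Converse}
Here information is measured in nats. Constants in $O(\cdot)$ depend only on $\lambda_0$ and $\lambda_1$. Suppose that a finite $C_2$ gives full cooperation. Let $M=S^k$, and let $\Pi$ be the message of receiver 2. For every small $\delta>0$, Fano's inequality gives a code of some duration $\tau$ with
\begin{equation}
H(M)\ge\tau(C-\delta),\qquad H(M|Y_1,\Pi)\le\tau\delta.
\label{eq:pfano}
\end{equation}

Split the time into $n$ dyadic slots of length $\Delta=\tau/n$. Let $Y_{ji}$ indicate that slot $i$ is occupied at receiver $j$. As $n\to\infty$, these indicators generate the observations. The message and the decoder can thus be replaced by functions of the indicators, with an arbitrarily small change in the error probability. We may therefore assume that \eqref{eq:pfano} holds with $Y_1=Y_1^n$ and $\Pi=f(Y_2^n)$, with $n$ as large as we wish.

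Given $M$, the $Y_{ji}$ are independent $\Bern(\Delta\Lambda_i)$ variables, where $\lambda_0-o(1)\le\Lambda_i\le\lambda_1$. Put $G_i=\Lambda_i-\bar\lambda$. Let $\Eb$ denote expectation combined with an average over $i$. We will use
\[
\tfrac1\Delta D(\Bern(\Delta a)\|\Bern(\Delta b))\ge d(a\|b)\ge(\sqrt a-\sqrt b)^2.
\]

\textit{The outputs are almost independent:} Let $Q$ make all $2n$ indicators i.i.d.\ $\Bern(\Delta\bar\lambda)$. As $n\to\infty$,
\[
I(M;Y^n)+D(P_{Y^n}\|Q)=2\tau\,\Eb\,d(\Lambda_i\|\bar\lambda)+o(1).
\]
Here $I(M;Y^n)\ge2\tau(C_0-\delta)$ and $d(\Lambda_i\|\bar\lambda)\le C_0+o(1)$. For large $n$ it follows that $D(P_{Y^n}\|Q)\le3\tau\delta$. It also follows that $d(\Lambda_i\|\bar\lambda)\ge C_0/2$ outside an event of average probability $O(\delta)$. Outside that event $G_i^2\ge c_0$, for a constant $c_0>0$.

The divergence $D(P_{Y^n}\|Q)$ is at least the sum over $i$ of the conditional divergences of $Y_{1i}$ given $Y_2^n$ from $\Bern(\Delta\bar\lambda)$. Therefore
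\begin{equation}
\Eb\,\big|\E[G_i|Y_2^n]\big|=O(\sqrt\delta).
\label{eq:blind}
\end{equation}
It is also at least $I(Y_1^n;Y_2^n)$, so
\[
I(M;Y_2^n|\Pi)\le I(Y_1^n;Y_2^n)+H(M|Y_1^n,\Pi)\le4\tau\delta.
\]
Define $\rho_i$ and $\rho_i'$ by
\begin{align*}
\Delta\rho_i&=\Pr\{Y_{2i}=1\,|\,\Pi,Y_2^{i-1}\},\\
\Delta\rho'_i&=\Pr\{Y_{2i}=1\,|\,M,\Pi,Y_2^{i-1}\}.
\end{align*}
The chain rule gives $\Eb(\sqrt{\rho_i'}-\sqrt{\rho_i})^2\le4\delta$. Both $\rho_i$ and $\rho_i'$ have mean at most $\lambda_1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Eb\,|\rho_i'-\rho_i|=O(\sqrt\delta).
\label{eq:rho}
\end{equation}

\textit{The message locates almost every arrival:} Fix $K>\max\{1,e\bar\lambda\}$, and let $F_i=\mathbf 1\{\rho_i\le K\}$. This is a function of $Y_2^n$. Let $F_i^+$ be its value when $Y_{2i}$ is replaced by $1$, with any convention on histories of probability zero. We evaluate
\[
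J=\frac1\tau\sum_i\E[G_iF_iY_{2i}]
\]
in two ways. First condition on $M$ and the other slots of receiver 2. By \eqref{eq:blind},
\[
J=\Eb[G_i(G_i+\bar\lambda)F_i^+]\ge c_0\,\Eb F_i^+-O(\sqrt\delta).
\]
Next condition on $(M,\Pi,Y_2^{i-1})$. Note that $F_i\rho_i$ is a function of $Y_2^n$ bounded by $K$. By \eqref{eq:blind} and \eqref{eq:rho},
\[
J=\Eb[G_iF_i\rho_i']=O(K\sqrt\delta).
\]
Thus $\Eb F_i^+=O(K\sqrt\delta)$. Evaluating $\sum_i\E[(1-F_i)Y_{2i}]$ in a similar way gives
\[
\Eb[\rho_i(1-F_i)]=\Eb[\Lambda_i(1-F_i^+)]\ge\bar\lambda-O(K\sqrt\delta).
\]

The conditional divergence of $Y_2^n$ given $\Pi$ from its law under $Q$ is at most $H(\Pi)+3\tau\delta$. By the chain rule,
\begin{align*}
C_2\ln2+3\delta&\ge\Eb\,d(\rho_i\|\bar\lambda)\\
&\ge\big(\ln(K/\bar\lambda)-1\big)\big(\bar\lambda-O(K\sqrt\delta)\big).
\end{align*}
Letting $\delta\to0$ and then $K\to\infty$ contradicts $C_2<\infty$.\hfill$\square$

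\section{Proof of Theorem 3}
\subsection{The conversation}
Choose $L=2^\ell$ with $1/(2p)<L\le1/p$. Let $X^L$ be uniform, and take the layers $U_t=u_t(X^L)$. For a class $\cI$, let $N(\cI)$ be the number of its positions at which the two outputs disagree.

We use two tests on a class. They use shared random choices, which will be fixed later. The first is an equality test of constant information cost, as in \cite{Braverman}. Choose $K$ with $2L(7/9)^K\le1$.

\textit{Equality test:} Up to $K$ times, both receivers announce their parities on a random subset of $\cI$. They stop when the parities differ. If this never happens, both announce their strings on $\cI$. The test decides without error whether $N(\cI)=0$.

\textit{Single-error test:} This test is used when $N(\cI)$ is odd and one receiver has been named the \emph{speaker}. Up to $K$ times, the positions of $\cI$ are assigned independently and uniformly to three parts. The speaker announces its three parities. The listener says whether exactly one differs from its own, and the test stops at the first ``no''. After $K$ answers ``yes'', the speaker announces its string on $\cI$, and the listener says whether $N(\cI)=1$. The test decides without error whether $N(\cI)=1$.

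Initially the class of depth zero is \emph{open}. For $d=0,\dots,\ell$, the receivers do the following.
\begin{enumerate}
\item They run the equality test on each open class of depth $d$. The class is marked \emph{clean} if $N(\cI)=0$, and \emph{dirty} otherwise.
\item The remaining layers $t\le2^d$ are revealed in order. Before layer $t$, the receivers check whether some word with layers $U^{t-1}$ agrees with the speakers' strings on all classes marked \emph{single}. If none does, they exchange their whole blocks and send nothing afterwards.
\item If $d<\ell$, they exchange their parities on each dirty class of depth $d$. By Lemma 2(i), they know the parity of $X^L$ on the class. If their own parities differ, the receiver with the correct parity becomes the speaker and they run the single-error test. If $N(\cI)=1$, the class is marked \emph{single}. In all other cases its two children become open.
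\end{enumerate}

\textit{Sufficiency:} If the whole blocks have been exchanged, there is nothing to prove. Otherwise consider layer $t$ in step 2 at depth $d$. The positions are partitioned into clean classes, single classes, and dirty classes of depth $d$.

Given $Y^L$, the input bits are independent. At a disagreement the input bit is uniform. At an agreement it differs from the common output with probability $p'=p^2/(p^2+(1-p)^2)$. The parity of a dirty class is therefore uniform. By Lemma 2(i), the posterior law of $U^t$ is unchanged if all the bits of the dirty classes are made uniform.

Let $\mu_{\mathbf i}$ be the resulting law on $\F_2^L$, where $\mathbf i$ lists the disagreements in the single classes. Receiver 1 knows everything that defines $\mu_{\mathbf i}$, except possibly $\mathbf i$.

Let $x^*$ be a word found in the check of step 2. Under $\mu_{\mathbf i}$, on each single class, the word $x+x^*$ has one uniform bit, at the disagreement, and $\Bern(p')$ bits elsewhere. Let $\mathbf i'$ be any other list with one position in each single class. Let $g$ be the permutation of Lemma 2(ii) that takes $\mathbf i$ to $\mathbf i'$. The map
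\[
x\mapsto x^*+g(x+x^*)
\]
carries $\mu_{\mathbf i}$ to $\mu_{\mathbf i'}$. It also preserves the cosets $x^*+\cD_{t-1}$ and $x^*+\cD_t$. Hence
\[
\Pr\{U_t=u_t(x^*)\,|\,U^{t-1},Y^L\}=\frac{\mu_{\mathbf i}(x^*+\cD_t)}{\mu_{\mathbf i}(x^*+\cD_{t-1})}
\]
does not depend on $\mathbf i$. The conversation is sufficient for every value of the shared random choices.

\subsection{Cost of the conversation}
We describe the transcript to someone who knows $X^L$, the shared random choices, and either output block. One bit says whether the block has a \emph{double error}, that is, a position with $Z_1=Z_2=1$.

If it has one, we list the positions of all errors of both receivers. A noise word of weight $w$ takes $1+(\ell+1)w$ bits. By a union bound over the position of a double error, the contribution to the mean length is at most
\[
2Lp^2\big(1+(\ell+1)(1+Lp)\big)\le2(2\ell+3)2^{-\ell}\le5.
\]

Suppose that there is no double error. A class with $N(\cI)=1$ then contains exactly one error, and it belongs to the listener. So every speaker's string on a single class equals $X^L$ there, and the check in step 2 never fails.

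For each open class we give $\min\{N(\cI),2\}$ in two bits. We then give all the bits exchanged about the class, with two exceptions. If $N(\cI)=0$, we omit the equality test, which can be replayed from either output block. If $N(\cI)=1$, we omit the single-error test, which can be replayed from $X^L$. This description is self-delimiting.

If $N(\cI)>0$, each repetition of the equality test stops it with probability $1/2$. Its mean length is at most $4+1$, where the $1$ accounts for the final announcement.

If $N(\cI)\ge3$ is odd, each repetition of the single-error test stops it with probability at least $2/9$. To see this, condition on the parts of all but three of the disagreements. All three parities then differ with probability $6/27$ or $7/27$. The mean length of this test is at most $18+1$.

With the two parities of step 3, an open class costs at most $2+5+2+19=28$ bits on average. Only classes with $N(\cI)\ge2$ are split. Since $qL\le2$, the mean number of open classes is at most
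\[
1+2\sum_{d\ge0}2^d\,\frac{(qL2^{-d})^2}{2}\le9.
\]

The mean length of the description is thus at most $1+5+28\cdot9=258$. Fix the shared random choices so that this bound still holds. Then $H(\Pi|U,Y_j^L)/L<516p$ for $j=1,2$, and Lemma 1 proves (a).

\subsection{A lemma for the converse}
Call $\Pi$ a \emph{transcript} if it depends on the source only through $Y^n$, and
\begin{equation}
p(\pi|y_1^n,y_2^n)=\alpha(\pi,y_1^n)\,\beta(\pi,y_2^n)
\label{eq:rect}
\end{equation}
for some nonnegative functions $\alpha$ and $\beta$.

As in \cite{Liu}, we compare the code with the capacity-achieving output law. As in \cite{Kaspi}, we condition on the past of one output and the future of the other. We also condition on the future of the codeword, which lets us treat the case in which only one receiver decodes. The second bound below parallels Tyagi's result on key agreement from symmetric binary sources \cite{Tyagi}.

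\begin{lemma}
For each $p$ there is a function $\eta(\delta)$, tending to $0$ as $\delta\to0$, with the following property. If $\Pi$ is a transcript, $I(X^n;Y^n)\ge n(C-\delta)$ and $H(X^n|Y_1^n,\Pi)\le n\delta$, then
{\small
\begin{align}
H(Y_1^n|Y_2^n,\Pi)+H(Y_2^n|Y_1^n,\Pi)&\le n(2h(p)+\eta),\label{eq:res1}\\
H(Y_1^n|X^n,Y_2^n,\Pi)+H(Y_2^n|Y_1^n,\Pi)&\le n(h(q)+\eta).\label{eq:res2}
\end{align}}
\end{lemma}
\begin{proof}
Let $P$ be the true law. Under $Q$, let $Y^n$ be i.i.d.\ with the output law of the uniform input, and let $\Pi$ be drawn by \eqref{eq:rect}. For both inputs $x$, the divergence of $W(\cdot|x)$ from this output law is $C$. Hence
\[
D(P_{Y^n\Pi}\|Q_{Y^n\Pi})=nC-I(X^n;Y^n)\le n\delta.
\]
Adding $I(X^n;Y_2^n|Y_1^n,\Pi)\le n\delta$, we get
\begin{equation}
\E\,D\big(P_{Y_2^n|X^nY_1^n\Pi}\,\big\|\,Q_{Y_2^n|Y_1^n\Pi}\big)\le2n\delta.
\label{eq:div}
\end{equation}

Expand \eqref{eq:div} by the chain rule, conditioning the $i$th term on $Y_2^{i-1}$. Put
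\[
\theta=\ln\frac{1-p}{p},\qquad\theta'=\ln\frac{1-q}{q},
\]
so that $\theta>\theta'>0$. Also put
\[
V_i=(\Pi,Y_2^{i-1},X_{i+1}^n,Y_{1,i+1}^n).
\]
By \eqref{eq:rect}, the two conditional laws in \eqref{eq:div} are proportional to $\beta(\pi,y_2^n)$ times a product measure. In the $i$th term, the natural log-odds of $Y_{2i}=0$ under $P$ and $Q$ therefore have the forms
\[
A_i+\theta(-1)^{X_i}\quad\text{and}\quad A'_i+\theta'(-1)^{Y_{1i}},
\]
where $A_i,A_i'\in[-\infty,\infty]$ are functions of $V_i$.

Let $\gamma=\min\{\theta',\theta-\theta'\}$. The four numbers $\pm\theta\pm\theta'$ are at least $2\gamma$ apart. Fix $K>0$, and make a guess from $V_i$ as follows.

If $|A_i|\le K$, at most one value of $(X_i,Y_{1i})$ makes the two log-odds differ by less than $\gamma$. Guess that value, or any value if there is none. For every other value, the divergence in the $i$th term is at least a constant $c>0$ that depends only on $K$ and $p$.

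If $|A_i|>K$, guess $Y_{2i}$ from the sign of $A_i$. This guess is wrong with probability at most $e^{\theta-K}$.

By \eqref{eq:div}, the error probability averaged over $i$ is at most $\epsilon=2\delta/c+e^{\theta-K}$. We can let $K$ grow slowly as $\delta\to0$, so that $\epsilon\to0$. We may assume that $\epsilon\le1/2$.

Any one of $X_i,Y_{1i},Y_{2i}$, together with $(Z_{1i},Z_{2i})$, determines the other two. So the triple is determined by $V_i$, the two noise bits, and the indicator that one guessed bit is wrong. In the same way, $(Y_{1i},Y_{2i})$ is determined by $V_i$, the bit $Z_{1i}\oplus Z_{2i}$, and such an indicator. By concavity of $h$,
\begin{align}
\sum_iH(X_i,Y_{1i},Y_{2i}|V_i)&\le n(2h(p)+h(\epsilon)),\label{eq:s1}\\
\sum_iH(Y_{1i},Y_{2i}|V_i)&\le n(h(q)+h(\epsilon)).\label{eq:s2}
\end{align}
The chain rule, run backwards in the first two lines below and forwards in the third, gives
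\begin{align*}
H(X^n,Y_1^n|Y_2^n,\Pi)&\le\sum_iH(X_i,Y_{1i}|V_i),\\
H(Y_1^n|X^n,Y_2^n,\Pi)&\le\sum_iH(Y_{1i}|V_i),\\
H(Y_2^n|Y_1^n,\Pi)&\le n\delta+\sum_iH(Y_{2i}|V_i,X_i,Y_{1i}).
\end{align*}
The first and third lines with \eqref{eq:s1} give \eqref{eq:res1}. The second and third lines with \eqref{eq:s2} give \eqref{eq:res2}. In both cases $\eta=\delta+h(\epsilon)$.
\end{proof}

\subsection{Converse}
Full cooperation gives a sequence of codes with vanishing error probability and $kH(S,T)=nC-o(n)$. Let $M=(S^k,T^k)$. By Fano's inequality, $H(M|Y^n)=o(n)$ and $I(X^n;Y^n)=nC-o(n)$.

Let $\Pi$ consist of all outputs of both links. Each input of link $j$ is a function of $Y_j^n$ and of earlier link outputs, so $\Pi$ is a transcript. Given $Y_1^n$ and the earlier link outputs, the next output of link 1 is independent of $Y_2^n$ and of the next output of link 2. The latter output carries at most $C_2$ bits about $Y_2^n$. Summing over time, and arguing symmetrically,
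\begin{equation}
I(\Pi;Y_2^n|Y_1^n)\le nC_2,\quad I(\Pi;Y_1^n|Y_2^n)\le nC_1.
\label{eq:links}
\end{equation}
We have $H(Y^n)=I(X^n;Y^n)+2nh(p)$ and $H(Y_j^n)\le n$. So $H(Y_1^n|Y_2^n)$ and $H(Y_2^n|Y_1^n)$ are both at least $nh(q)-o(n)$. Therefore
\begin{align}
n(C_1+C_2)\ge{}&2nh(q)-H(Y_1^n|Y_2^n,\Pi)\nonumber\\
&-H(Y_2^n|Y_1^n,\Pi)-o(n).\label{eq:total}
\end{align}

\textit{Part (b):} Here $H(M|Y_1^n,\Pi)=o(n)$, so Lemma 3 applies. By \eqref{eq:res1} and \eqref{eq:total}, $C_1+C_2\ge2I_p$. Also, \eqref{eq:links} gives
\[
nC_2\ge H(M|Y_1^n)-o(n)\ge n\big(C-1+h(p)\big)-o(n),
\]
so $C_2\ge I_p$.

\textit{Part (c):} The individual bounds follow from (b) by symmetry. Now $H(X^n|Y_2^n,\Pi)=o(n)$ as well, so
\[
H(Y_1^n|Y_2^n,\Pi)\le H(Y_1^n|X^n,Y_2^n,\Pi)+o(n).
\]
By \eqref{eq:res2} and \eqref{eq:total}, $C_1+C_2\ge h(q)$.

\textit{Part (d):} The pairs $(M,Y_1^n)$ and $(M,Y_2^n)$ have the same law. Hence
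\begin{align*}
&H(T^k|S^k,Y_1^n)+H(S^k|T^k,Y_2^n)\le H(M|Y_1^n)\\
&\qquad=H(Y_2^n|Y_1^n)-nh(p)+o(n)\le nI_p+o(n).
\end{align*}
By symmetry, and after passing to a subsequence, we may assume that the first term is at most $nI_p/2+o(n)$.

Append the estimate $\hat T^k$ of receiver 2 to $\Pi$. The result is again a transcript, and Lemma 3 applies to it. Appending $\hat T^k$ leaves $H(Y_1^n|Y_2^n,\Pi)$ unchanged. It lowers $H(Y_2^n|Y_1^n,\Pi)$ by at most
\[
H(\hat T^k|Y_1^n,\Pi)\le H(T^k|S^k,Y_1^n)+o(n).
\]
By \eqref{eq:res1} and \eqref{eq:total}, $C_1+C_2\ge2I_p-I_p/2$.\hfill$\square$

\section{Conclusion}
We showed that interacting receivers can reach full cooperation on sparse channels with a bounded number of bits per rare event. On the Poisson BC this makes finite links sufficient, although one round cannot do so when one receiver wants the whole source. On the binary symmetric BC with equal crossover probabilities, we determined the least total link capacity to within $O(p)$ when one source is a function of the other.

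The exact thresholds at a fixed noise level remain open. For general source pairs on the binary symmetric BC, our bounds differ by a factor that tends to $4/3$. Our schemes also use many rounds, and we do not know whether a bounded number would give the same gains.

\end{document}
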